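# Oscillatory Modes of Thermodynamic Dissipation Determine the Asymptotic Information Capacity of Linear Langevin Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The steady-state entropy production rate of a linear Langevin system is a sum of contributions from oscillatory modes. Awake and anesthetized brains distribute this sum very differently over frequency, but it has not been known whether the distribution matters for information processing. Here we prove a capacity theorem in which this distribution, the dissipation spectrum, is the resource. We consider stable linear systems of unrestricted dimension that receive one Gaussian signal, whose power spectrum is continuous and confined to a band away from zero. We determine the largest mutual information between the signal and the present state that a given dissipation spectrum allows, to leading order at large dissipation and with the exact constant. The formula shows that dissipation can be converted to lower frequencies, at a definite loss, but not to higher ones. Conversely, the capacities for all such signals determine the dissipation spectrum, which gives the mode decomposition an operational definition. The same conversion law constrains the actual damped oscillations of every stable linear system, including nonnormal ones, at any level of dissipation.

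## I. Introduction

Living systems oscillate, and they consume free energy to do so. In the brain, the dominant rhythm changes with attention, sleep and anesthesia, and different frequency bands are thought to serve different functions [1].

Stochastic thermodynamics measures the cost of such activity by the entropy production rate [2]. This rate limits sensory adaptation [3], the rate of learning [4] and the accuracy of computation [5]. These limits treat dissipation as a single number, so they cannot distinguish slow dissipation from fast dissipation.

Sekizawa, Ito and Oizumi [6] decomposed the housekeeping entropy production rate of a linear Langevin system into oscillatory modes. In monkey cortical recordings they found comparable totals in wakefulness and anesthesia, but under most anesthetics the contributions moved into the delta band. They suggested that their decomposition might lead to limits on information processing that depend on oscillation.

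However, it is not evident that such limits exist. The frequencies in Ref. [6], and in its nonlinear extension [7], belong to a virtual flow that the system does not follow. They equal the actual eigenfrequencies for normal systems, but Nagayama, Kolchinsky and Ito [8] point out that this correspondence is lost for nonnormal ones. Yet nonnormality is what a linear network needs in order to have a large Fisher memory [9]. The classical bounds on memory [9, 10] count variables and do not involve dissipation.

In this paper, we derive a limit that depends on oscillation and show that it is attained. For linear systems receiving one band-limited Gaussian signal, we obtain the information capacity at large dissipation as a function of the whole mode decomposition (Theorem 1). We then show that the capacities determine the decomposition (Theorem 2). Thus no coarser description of dissipation, such as its total, can replace it.

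Additionally, we connect the virtual modes to actual oscillations (Theorem 3). This refines the eigenvalue bound of Ref. [8] into one inequality for each frequency threshold. Finally, we evaluate the capacity in two examples.

## II. Background

### A. Mode decomposition of the entropy production rate

We consider the linear Langevin equation

$$dx_t=DAx_t\,dt+\sqrt2\,G\,dB_t,\qquad D=GG^\top, \tag{1}$$

in $\mathbb R^d$, where $G$ is invertible and $DA$ is stable. Let $\Sigma$ be the stationary covariance. In the steady state, the local mean velocity is $D(A+\Sigma^{-1})x$, and all entropy production is housekeeping.

The matrix $D(A+\Sigma^{-1})$ has distinct imaginary eigenvalues $i\omega_k$ with spectral projections $\mathsf F_k$. The decomposition of Ref. [6] is

$$\sigma=\sum_k\omega_k^2J_k,\qquad J_k=\operatorname{tr}(D^{-1}\mathsf F_k\Sigma \mathsf F_k^*),$$

where $\sigma$ is the entropy production rate and $J_k$ is the intensity of mode $k$. We record it in the *dissipation spectrum*

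$$\mu=\sum_{\omega_k\ne0}\omega_k^2J_k\,\delta_{|\omega_k|},$$

a measure on $(0,\infty)$ of total mass $\sigma$.

The decomposition is invariant under linear changes of coordinates [6], so we take $\Sigma=1$. Then

$$M:=-DA=D-iH,\qquad \sigma=\operatorname{tr}(D^{-1}H^2),$$

where $H=\sum_k\omega_k\mathsf F_k$ is Hermitian with purely imaginary entries.

### B. Information held about a signal

A scalar signal $s_t$ enters together with the noise. In Eq. (1), we replace $dB_t$ by $dB_t+e\,s_t\,dt$, where $e\in\mathbb R^d$ and $|e|\le1$. The signal is centered, stationary, Gaussian and independent of $B$, with

$$\mathbb E[s_ts_0]=\frac1{2\pi}\int P(\omega)e^{i\omega t}d\omega .$$

Thus $P$ is the input signal-to-noise ratio. **Throughout, $P$ is even and continuous, and it vanishes unless $\alpha\le|\omega|\le\alpha'$, for some $0<\alpha<\alpha'$.**

Put $b=Ge$. A *system* is a triple $(D,H,b)$ of any finite dimension, with $D$ real and positive definite, $H$ Hermitian and purely imaginary, and $b$ real with $bb^\top\le D$. Its quantities $\sigma$ and $\mu$ always refer to Eq. (1).

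The stationary state is the sum of a standard Gaussian vector and an independent signal-driven vector with covariance

$$Z=\frac1\pi\int P(\omega)\,g_\omega g_\omega^*\,d\omega,\qquad g_\omega=(i\omega+M)^{-1}b .$$

The mutual information between the signal trajectory and the present state is therefore $\frac12\ln\det(1+Z)$. More generally, we fix a nondecreasing Lipschitz function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$, and define

$$\mathcal I=\operatorname{tr}\varphi(Z),\qquad \Phi(p)=\int_0^p\varphi(y)^2\,\frac{dy}{y}.$$

The choice $\varphi(y)=\frac12\ln(1+y)$ gives the mutual information. The choice $\varphi(y)=y$ gives a frequency-weighted form of the total Fisher memory [9].

Plancherel's theorem and $bb^*\le D$ give

$$\frac1\pi\int g_\omega g_\omega^*\,d\omega=2\int_0^\infty e^{-Ms}bb^*e^{-M^*s}ds\le1. \tag{2}$$

Hence only the values of $\varphi$ on $[0,\max P]$ matter.

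We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms, and use standard matrix inequalities [11]. In particular, by the inequalities of Weyl and Mirsky, $\operatorname{tr}\varphi$ is monotone and $\|\cdot\|_1$-Lipschitz on positive operators of finite rank.

## III. Conversion between dissipation spectra

In preparation for the main result, we order dissipation spectra. For a finite measure $\mu$ on $(0,\infty)$ and $\theta>0$, let

$$T_\mu(\theta)=\int\frac{(\omega-\theta)_+}{\omega^2}\,d\mu(\omega).$$

This is the sum, over modes faster than $\theta$, of intensity times excess frequency. For a system,

$$T_\mu(\theta)=2\operatorname{tr}[D^{-1}(H-\theta)_+]. \tag{3}$$

The function $T_\mu$ determines $\mu=\omega^2T_\mu''$, and $2\int_0^\infty T_\mu\,d\theta$ is the total mass. We write

$$\mu'\preceq\mu\quad\text{if}\quad T_{\mu'}(\theta)\le T_\mu(\theta)\ \text{ for all }\theta>0 .$$

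Identifying a density $\rho\ge0$ with the measure $\rho\,d\omega$, we define

$$\boxed{\;C(\mu)=\sup_{\rho\,\preceq\,\mu}\ \int_0^\infty\sqrt{\frac{\Phi(P(\omega))\,\rho(\omega)}{2\pi}}\ \frac{d\omega}{\omega}\;} \tag{4}$$

It suffices to consider $\rho$ supported in $[\alpha,\alpha']$. Also $C(N^2\mu)=NC(\mu)$. The next lemma is proved in Appendix A.

**Lemma 1.** *For finite measures on $(0,\infty)$, the following are equivalent:*

1. *$\mu_n\to\mu$ weakly;*
2. *$T_{\mu_n}\to T_\mu$ pointwise and the total masses converge;*
3. *$T_{\mu_n}\to T_\mu$ in $L^1$.*

*Moreover, $C$ is continuous under weak convergence.*

A higher spectrum can imitate a lower one.

**Lemma 2.** *Suppose a system has spectrum $\mu'\preceq\mu$, where $\mu$ has finite support. Then there are systems whose spectra converge to $\mu$ and whose values of $\mathcal I$ converge to that of the given system. Their matrices $M$ have eigenvalues converging to those of the given system.*

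*Proof.* Call the given system $(D',H',b')$. Let $v_i$ be orthonormal eigenvectors for the positive eigenvalues $h_i$ of $H'$, and put $J_i'=\langle v_i,D'^{-1}v_i\rangle$. Write $\mu=\sum_{k\ge1}2\omega_k^2J_k\delta_{\omega_k}$ and set $\omega_0=0$.

We first find probability vectors $(q_{ik})_{k\ge0}$ such that

$$\sum_kq_{ik}\omega_k=h_i,\qquad \sum_iJ_i'q_{ik}\le J_k\quad(k\ge1). \tag{5}$$

This is a finite form of Strassen's theorem [12]. The first condition can be met because $h_i\le\max_k\omega_k$. If the second cannot be met as well, separation of convex sets gives $y_k\ge0$ with

$$\sum_kJ_ky_k<\sum_iJ_i'f(h_i),$$

where $f$ is the lower convex envelope of the points $(0,0)$ and $(\omega_k,y_k)$. But $f$ is a nonnegative combination of functions $(\omega-\theta)_+$ with $\theta\ge0$. So $\mu'\preceq\mu$ gives $\sum_iJ_i'f(h_i)\le\sum_kJ_kf(\omega_k)\le\sum_kJ_ky_k$, a contradiction.

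Now take the direct sum of $\ker H'$ and one real plane for each pair $(i,k)$. Let $H$ vanish on $\ker H'$. On the plane $(i,k)$, let it have orthonormal eigenvectors $e_{ik},\bar e_{ik}$ with eigenvalues $\omega_k,-\omega_k$. Define a real isometry $W$ by $Wv_i=\sum_k\sqrt{q_{ik}}\,e_{ik}$ and by the identity on $\ker H'$. Then $W^\top HW=H'$. Set

$$D=WD'W^\top+L(1-WW^\top),\qquad b=Wb' .$$

As $L\to\infty$, we have $D^{-1}\to WD'^{-1}W^\top$, so the intensity at $\omega_k$ tends to $\sum_iJ_i'q_{ik}$. The Schur complement formula gives

$$(i\omega+M)^{-1}\to W(i\omega+M')^{-1}W^\top$$

uniformly for bounded $\omega$. This is the usual elimination of fast variables, and it proves the convergence of $\mathcal I$ and of the eigenvalues. Finally, we supply the intensity left unused in Eq. (5) by adding independent planar rotators that receive no signal. ∎

## IV. Information capacity via oscillatory modes

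### A. Main result

**Theorem 1 (capacity).** *Fix $P$ and $\varphi$ as in Sec. II B.*

*(a) For every $\varepsilon>0$ there is a constant $K=K(\varepsilon,P,\varphi)$ such that every system, of any dimension, satisfies*

$$\mathcal I\le C(\mu)+\varepsilon\sqrt\sigma+K .$$

*(b) For every finite measure $\mu$ on $(0,\infty)$ there is a sequence of systems such that $\mu_N/N^2\to\mu$ weakly and $\mathcal I_N/N\to C(\mu)$.*

By (a) and Lemma 1, every sequence with $\mu_N/N^2\to\mu$ satisfies $\limsup\mathcal I_N/N\le C(\mu)$. Equation (4) is therefore the exact capacity to leading order at large dissipation.

**Theorem 2 (the capacities determine the decomposition).** *Suppose $\varphi(y)>0$ for $y>0$, as holds for mutual information. For finite measures $\mu,\mu'$, we have $\mu'\preceq\mu$ if and only if $C(\mu')\le C(\mu)$ for every $P$ allowed in Sec. II B. In particular, two spectra with the same capacity for every such signal are equal.*

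The order $\preceq$ thus plays the role that Blackwell's order [13] plays for statistical experiments.

### B. Derivation of the upper bound

A narrow band delivers new signal components at a limited rate. To hold many of them, a system must forget slowly, and slow forgetting requires intense modes. We make this argument quantitative.

Below, $K$ denotes constants that depend on $P$, $\varphi$ and the parameters $\varepsilon,\delta,\delta',\eta$ chosen in Step 3. They never depend on the system.

**Step 1: a rough bound for one band.** For a compact interval $I$, define $V_I:L^2(I)\to\mathbb C^d$ and $\Gamma_I$ by

$$V_I\psi=\pi^{-1/2}\int_Ig_\omega\psi(\omega)\,d\omega,\qquad \Gamma_I=V_IV_I^* .$$

By Eq. (2), $V_I$ is a contraction. Let $\Omega$ denote multiplication by $\omega$, and let $\ell\psi=\pi^{-1/2}\int_I\psi$. Then

$$MV_I=b\,\ell-iV_I\Omega . \tag{6}$$

The identity $\langle g_\omega,Dg_\omega\rangle=\operatorname{Re}\langle g_\omega,b\rangle$ and $bb^*\le D$ imply $\langle g_\omega,Dg_\omega\rangle\le1$ and $|\langle g_\omega,b\rangle|\le1$. Hence each of $\operatorname{tr}(D\Gamma_I)$, $\|V_I^*b\|^2$ and $\|\ell\|^2$ is at most $|I|/\pi$.

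Let $V_I\psi_i=s_ix_i$ be a singular value decomposition. Equation (6) gives

$$s_i^2\langle x_i,Mx_i\rangle=\langle\psi_i,V_I^*b\rangle\,\ell\psi_i-is_i^2\langle\psi_i,\Omega\psi_i\rangle .$$

Taking imaginary parts and using Bessel's inequality, we get

$$\sum_is_i^2\,\big|\langle x_i,Hx_i\rangle-\langle\psi_i,\Omega\psi_i\rangle\big|\le|I|/\pi .$$

Suppose $I\subset[\alpha,\infty)$, and let $E=\min(\Gamma_I,\eta)$ with $0<\eta\le1$. It follows that $\alpha\operatorname{tr}E\le\operatorname{tr}(HE)+|I|/\pi$. Moreover, $\operatorname{tr}(HE)\le\sqrt{\sigma\operatorname{tr}(DE^2)}$ and $E^2\le\eta\Gamma_I$. Thus

$$\alpha\operatorname{tr}\min(\Gamma_I,\eta)\le\sqrt{\eta\sigma|I|/\pi}+|I|/\pi . \tag{7}$$

**Step 2: different bands are almost orthogonal.** Write $Y\approx Y'$ if $Y-Y'$ is the sum of an operator of rank at most $K$ and an operator of trace norm at most $K$.

Call a contraction $X:L^2(I)\to\mathbb C^d$ a *band operator* if $MX+iX\Omega$ has rank at most one and $\operatorname{tr}(DXX^*)\le K$. By Step 1, $V_I$ is a band operator.

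Let $X,X'$ be band operators for fixed intervals $I,I'$. Since $H=i(M-D)$ and $\|X^*DX'\|_1\le K$, we have

$$X^*HX'\approx X^*X'\Omega . \tag{8}$$

Exchanging $X$ and $X'$ and taking adjoints gives $X^*HX'\approx\Omega X^*X'$. Hence $Y=\Omega X^*X'-X^*X'\Omega$ satisfies $Y\approx0$. Its operator norm is at most $K$, so its part of bounded rank also has bounded norm. Therefore

$$\|\Omega X^*X'-X^*X'\Omega\|_1\le K . \tag{9}$$

If $I$ lies strictly to the right of $I'$, then $X^*X'=\int_0^\infty e^{-s\Omega}Ye^{s\Omega}ds$. Consequently,

$$\|X^*X'\|_1\le K\qquad\text{when }I\cap I'=\emptyset . \tag{10}$$

**Step 3: splitting the signal into bands.** Fix $\varepsilon>0$. Partition $[\alpha,\alpha']$ into intervals $[l_a,l_a+\delta]$. Choose $\delta\le\alpha/4$ so small that $\Phi\circ P$ varies by at most $\varepsilon$ over any distance $3\delta$. Let $P_a$ be the maximum of $P$ on the $a$th interval. Remove a gap of length $\delta'$ from each interval, leaving $I_a=[l_a,l_a+\delta-\delta']$, and write $\Gamma_a=\Gamma_{I_a}$.

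Since $\Gamma_{-I}=\overline{\Gamma_I}$, the matrix $Z$ is at most $\sum_aP_a(\Gamma_a+\overline{\Gamma_a})$ plus the contribution of the gaps. By Eq. (7) with $\eta=1$, the gaps change $\operatorname{tr}\varphi$ by at most $\frac\varepsilon2\sqrt\sigma+K$ once $\delta'$ is small.

The sum $\sum_aP_a(\Gamma_a+\overline{\Gamma_a})$ has the same nonzero eigenvalues as the block Gram operator of the maps $\sqrt{P_a}\,V_{\pm I_a}$. By Eq. (10), deleting the off-diagonal blocks changes $\operatorname{tr}\varphi$ by at most $K$.

We next discard small eigenvalues. Put

$$\varphi_a(y)=\varphi(P_ay)-\varphi(P_a\min(y,\eta)),$$

which vanishes on $[0,\eta]$. For sufficiently small $\eta$, Eq. (7) gives

$$\mathcal I\le2\sum_a\operatorname{tr}\varphi_a(\Gamma_a)+\varepsilon\sqrt\sigma+K . \tag{11}$$

**Step 4: the rate of forgetting.** Let $\Gamma_a(t)=e^{-Mt}\Gamma_ae^{-M^*t}$. In Appendix B we prove that, for every nondecreasing Lipschitz $F$ on $[0,1]$ with $F(0)=0$,

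$$\operatorname{tr}F(\Gamma_a)-\operatorname{tr}F(\Gamma_a(t))\le\frac{\delta\,t}{2\pi}F(1)+K\qquad(t\ge0). \tag{12}$$

Here $K$ depends on $F$ but not on $t$. Take $F(y)=\int_0^y\varphi_a(z)^2dz/z+\varepsilon y$. Then $F(1)\le\Phi(P_a)+\varepsilon$, and

$$\frac d{dt}\operatorname{tr}F(\Gamma_a(t))=-2\operatorname{tr}\big(D\,[\varphi_a(\Gamma_a(t))^2+\varepsilon\Gamma_a(t)]\big).$$

Averaging over a sufficiently long fixed time interval, we find $t_a\le K$ such that

$$\operatorname{tr}\big(D\,[\varphi_a(\Gamma_a(t_a))^2+\varepsilon\Gamma_a(t_a)]\big)\le\frac{\delta}{4\pi}\big(\Phi(P_a)+2\varepsilon\big). \tag{13}$$

In particular, $X_a=e^{-Mt_a}V_{I_a}$ is a band operator. Equation (12) with $F=\varphi_a$ also gives

$$\operatorname{tr}\varphi_a(\Gamma_a)\le\operatorname{tr}\varphi_a(X_aX_a^*)+K . \tag{14}$$

**Step 5: charging the bands to the modes.** Keep the singular values of $X_a$ that are at least $\sqrt\eta$. This gives $X_a\Psi_a=Q_aS_a$, with isometries $\Psi_a,Q_a$ and a diagonal matrix $S_a\ge\sqrt\eta$. Put $\Omega_a=\Psi_a^*\Omega\Psi_a\ge l_a$.

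Equation (9) bounds $\|[\Omega_a,S_a^2]\|_1$. It then also bounds the trace norm of

$$[\Omega_a,S_a]=\int_0^\infty e^{-sS_a}[\Omega_a,S_a^2]e^{-sS_a}ds .$$

So Eq. (8) gives $Q_a^*HQ_a\approx S_a\Omega_aS_a^{-1}\approx\Omega_a$. Together with Eq. (10), the block row $Q=(Q_a)_a$ satisfies

$$Q^*Q\approx1,\qquad Q^*HQ\approx\bigoplus_a\Omega_a .$$

Each of these two Hermitian errors has at most $K$ eigenvalues of modulus above $\min\{\frac12,\delta/(1+\alpha')\}$. Let $U_a$ consist of the vectors in block $a$ that are orthogonal to all the corresponding eigenvectors. Its codimension is at most $K$. On $\bigoplus_aU_a$, the map $Q$ is injective and, as quadratic forms,

$$Q^*(H-\theta)Q\ge\bigoplus_a(l_a-\delta-\theta)\qquad(0<\theta\le\alpha').$$

Let $D_a$ be the compression of $Q_a^*DQ_a$ to $U_a$, and put $j_a=\operatorname{tr}D_a^{-1}$, with $j_a=0$ if $U_a=0$.

Given $\theta$, let $R$ be the restriction of $Q$ to the sum of those $U_a$ with $l_a-\delta>\theta$. We have $D^{-1}\ge R(R^*DR)^{-1}R^*$. Also, each diagonal block of $(R^*DR)^{-1}$ dominates $D_a^{-1}$. Hence

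$$\operatorname{tr}[D^{-1}(H-\theta)_+]\ge\operatorname{tr}[(R^*DR)^{-1}R^*(H-\theta)R]\ge\sum_aj_a(l_a-\delta-\theta)_+ . \tag{15}$$

For $\theta>\alpha'$ the last sum vanishes, so the bound holds for every $\theta>0$.

We now bound the information in band $a$ by $j_a$. Let $d_1\le d_2\le\cdots$ be the eigenvalues of $Q_a^*DQ_a$, with orthonormal eigenvectors $y_i$, and let $m$ be the codimension of $U_a$. Cauchy interlacing gives $\sum_{i>m}d_i^{-1}\le j_a$. With $E=\varphi_a(S_a^2)$, the Cauchy–Schwarz inequality yields

$$\operatorname{tr}E\le K+\sum_{i>m}\langle y_i,Ey_i\rangle\le K+\Big(j_a\sum_id_i\langle y_i,E^2y_i\rangle\Big)^{1/2}.$$

Since $\varphi_a(X_aX_a^*)=Q_aEQ_a^*$, the last sum is bounded by Eq. (13). Combining this with Eqs. (11) and (14), we obtain

$$\mathcal I\le\sum_a\sqrt{\frac{j_a\delta\,(\Phi(P_a)+2\varepsilon)}{\pi}}+\varepsilon\sqrt\sigma+K . \tag{16}$$

**Step 6: conclusion.** Define $\rho(\omega)=2\omega^2j_a/\delta$ on $[l_a-2\delta,l_a-\delta)$, and $\rho=0$ elsewhere. Equations (3) and (15) show that $\rho\preceq\mu$. In particular, $\int\rho\le\sigma$. By the choice of $\delta$, the sum in Eq. (16) is at most

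$$\int_{\alpha/2}^\infty\sqrt{\frac{(\Phi(P)+3\varepsilon)\rho}{2\pi}}\,\frac{d\omega}\omega\le C(\mu)+\sqrt{\frac{3\varepsilon\sigma}{\pi\alpha}} .$$

Since $\varepsilon$ is arbitrary, this proves Theorem 1(a). ∎

### C. Construction of systems that attain the bound

**Lemma 3.** *For every integrable $\rho\ge0$ supported in $[\alpha,\alpha']$, there are systems with $\mu_N/N^2\to\rho$ weakly such that $\mathcal I_N/N$ converges to the integral in Eq. (4).*

*Proof.* We use a chain of weakly lossy all-pass filters. Without loss, its responses are the classical Takenaka–Malmquist orthonormal functions [14]. We grade the loss so that the signal power surviving to depth $u$ is reduced by the factor $e^{-u}$.

**The chain.** Let $n(u,\omega)$ be positive and constant on each cell of a finite grid on $[0,u_*]\times[\alpha/2,2\alpha']$. Refine the grid so that its layers $[u_p,u_{p+1}]$ have thickness at most $\Delta$.

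In each cell place $\lfloor Nn\cdot\text{area}\rfloor$ elements. Give them equally spaced frequencies $\xi_k$ and the loss rate $r_k=1/(4\pi Nn)$. Order the elements by layer, and follow each one by a twin with the opposite frequency and the same loss rate. The dimension is $d=O(N)$. With $\beta=N^{-3/4}$, set

$$M_{kk}=\beta+r_k-i\xi_k,\qquad M_{kl}=2\beta\ \ (l<k),\qquad M_{kl}=0\ \ (l>k),\qquad b_k=\sqrt\beta .$$

The Hermitian part of $M$ is $D=\operatorname{diag}(r_k)+bb^*$.

This chain is unitarily equivalent to a real system. To see this, use the basis $(1,\pm1)/\sqrt2$ in each pair of twins. The block of $D$ is then diagonal, and the block of $H$ has zero diagonal. A phase on the second basis vector makes the latter block purely imaginary. The vector $b$ and the couplings between pairs involve only the first basis vectors, and they are real.

**Its dissipation spectrum.** Put $H_0=\operatorname{diag}(\xi_k)$ and $D_0=\operatorname{diag}(r_k)$. Then $\|H-H_0\|_2\le\beta d=O(N^{1/4})$.

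The matrix $D_0^{-1}-D^{-1}$ has rank one and norm $O(N)$. Replacing $D$ by $D_0$ therefore changes $T_{\mu_N}(\theta)$ and $\sigma_N$ by $O(N^{3/2})$.

Replacing $H$ by $H_0$ then changes both by $O(N^{7/4})$. For $T_{\mu_N}$, this follows from $\|D_0^{-1}\|_2=O(N^{3/2})$ and

$$\|(H-\theta)_+-(H_0-\theta)_+\|_2\le\|H-H_0\|_2 .$$

For $\sigma_N$, it follows from $\|D_0^{-1/2}(H-H_0)\|_2=O(N^{3/4})$ and $\|D_0^{-1/2}H_0\|_2=O(N)$.

What remains are Riemann sums. By Lemma 1,

$$\mu_N/N^2\to8\pi\omega^2\Big(\int n^2du\Big)d\omega . \tag{17}$$

**Its information.** Solving the triangular equations gives $(g_\omega)_k=a_k\prod_{l<k}\tau_l$, where

$$a_k=\frac{\sqrt\beta}{\beta+r_k+i(\omega-\xi_k)},\qquad \tau_k=\frac{r_k-\beta+i(\omega-\xi_k)}{r_k+\beta+i(\omega-\xi_k)} .$$

Since $r_k/\beta\to0$, we have, uniformly in $k$ and $\omega$,

$$-\ln|\tau_k|^2=(1+o(1))\frac{4r_k\beta}{\beta^2+(\omega-\xi_k)^2}.$$

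Consider the positive frequencies in layer $p$. The distribution function of $\sum r_k\delta_{\xi_k}$ is within $O(1/N)$ of that of $(u_{p+1}-u_p)\,d\omega/4\pi$ on $[\alpha/2,2\alpha']$. The kernel $4\beta/(\beta^2+y^2)$ has integral $4\pi$ and total variation $8/\beta=o(N)$. Elements whose frequency has the sign opposite to $\omega$ contribute $O(\beta)$. Hence the sum of $-\ln|\tau_k|^2$ over the layer tends to $u_{p+1}-u_p$, uniformly on the support of $P$.

For an element $l$ in layer $p$, put

$$w_l=P\prod_{k<l}|\tau_k|^2,\qquad z_l=P(\xi_l)e^{-u_p}.$$

We have shown that $w_l=Pe^{-u_p}+O(\Delta)+o(1)$ uniformly. Also, $|a_l|^2/\pi$ is an approximate identity at $\xi_l$. Therefore, uniformly in $l$,

$$Z_{ll}=z_l+O(\Delta)+o(1),\qquad \int|w_l-z_l|^2|a_l|^2d\omega=O(\Delta^2)+o(1).$$

For $k>l$, let $h_k=a_k\prod_{l<m<k}\tau_m$. The product $a_lh_k$ has all its poles in the upper half-plane and decays as $\omega^{-2}$, so its integral vanishes. Thus

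$$Z_{kl}=\frac1\pi\int(w_l\bar a_l\tau_l+z_la_l)\,h_k\,d\omega .$$

The functions $h_k$ are the responses of the chain with its first $l$ elements removed, so they satisfy Eq. (2). Direct calculation gives $|\bar a_l\tau_l+a_l|\le2r_l|a_l|/\beta$. It follows that

$$\sum_{k>l}|Z_{kl}|^2\le\frac1\pi\int|w_l\bar a_l\tau_l+z_la_l|^2d\omega=O(\Delta^2)+o(1).$$

Hence $\|Z-\operatorname{diag}(z_l)\|_1\le\sqrt d\,\|Z-\operatorname{diag}(z_l)\|_2\le d\,(O(\Delta)+o(1))$. Letting $\Delta\to0$ sufficiently slowly with $N$, we keep Eq. (17) and obtain

$$\mathcal I_N/N\to2\iint n(u,\omega)\,\varphi(P(\omega)e^{-u})\,du\,d\omega . \tag{18}$$

**The choice of $n$.** The right sides of Eqs. (17) and (18) are continuous in $n\in L^2([0,\infty)\times[\alpha/2,2\alpha'])$. A diagonal argument therefore extends both limits to every nonnegative $n$ in this space. Note that $\int_0^\infty\varphi(pe^{-u})^2du=\Phi(p)$. Choose

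$$n(u,\omega)=\sqrt{\frac{\rho(\omega)}{8\pi\omega^2}}\ \frac{\varphi(P(\omega)e^{-u})}{\sqrt{\Phi(P(\omega))}},$$

replacing the last fraction by $\mathbf 1_{[0,1]}(u)$ where $\Phi(P)=0$. Equations (17) and (18) now give the claimed limits. ∎

*Proof of Theorem 1(b).* Take a nearly optimal $\rho\preceq\mu$ in Eq. (4), supported in $[\alpha,\alpha']$. Let $\mu_N'\to\rho$ be the spectra from Lemma 3, divided by $N^2$. Choose finitely supported measures $\mu_N^0\to\mu$.

The function $\max(T_{\mu_N'},T_{\mu_N^0})$ is convex, piecewise linear and eventually zero. It therefore equals $T_{\mu_N''}$ for a finitely supported $\mu_N''\succeq\mu_N'$. It converges in $L^1$ to $\max(T_\rho,T_\mu)=T_\mu$, so $\mu_N''\to\mu$.

Lemma 2 converts the $N$th chain into a system whose spectrum is arbitrarily close to $N^2\mu_N''$, with an arbitrarily small change in $\mathcal I$. A diagonal argument over $\rho$ gives $\liminf\mathcal I_N/N\ge C(\mu)$. Part (a) and Lemma 1 give the matching upper limit. ∎

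### D. Recovery of the decomposition from the capacities

*Proof of Theorem 2.* If $\mu'\preceq\mu$, then $C(\mu')\le C(\mu)$ by definition.

Otherwise $T_{\mu'}(\theta)>T_\mu(\theta)$ for some $\theta$. Restrict $\omega^{-2}\mu'$ to a large compact interval, and convolve it with a continuous probability density supported just to the left of zero. Multiplying by $\omega^2$ gives a continuous density $\rho\preceq\mu'$, compactly supported in $(0,\infty)$, with $T_\rho(\theta)>T_\mu(\theta)$.

Under our assumption, $\Phi$ is a continuous increasing bijection of $[0,\infty)$. We can thus define an allowed signal by

$$\Phi(P(\omega))=2\pi(\omega-\theta)_+^2\,\rho(\omega)/\omega^2\qquad(\omega>0).$$

For this signal, the integral in Eq. (4) at a density $\tilde\rho$ is

$$\int\frac{(\omega-\theta)_+}{\omega^2}\sqrt{\rho\tilde\rho}\,d\omega\le\sqrt{T_\rho(\theta)T_{\tilde\rho}(\theta)},$$

with equality at $\tilde\rho=\rho$. Hence

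$$C(\mu)\le\sqrt{T_\rho(\theta)T_\mu(\theta)}<T_\rho(\theta)\le C(\mu').$$

The last assertion follows because $T_\mu$ determines $\mu$. ∎

### E. Interpretation in terms of actual oscillations

Let $\gamma_j-i\xi_j$ be the eigenvalues of $M$, counted with multiplicity. These give the decay rates and frequencies of the actual correlation functions. Define

$$\mu^{\rm osc}=\sum_{\xi_j\ne0}\frac{\xi_j^2}{\gamma_j}\,\delta_{|\xi_j|}.$$

Its total mass is the oscillatory entropy production rate of Ref. [8], which is shown there to be at most $\sigma$. Integrating part (a) below over $\theta$ recovers that bound.

**Theorem 3.** *(a) Every system satisfies $\mu^{\rm osc}\preceq\mu$.*

*(b) Consider finitely many conjugate pairs $\gamma_j\pm i\xi_j$ with $\gamma_j>0$, and suppose their measure satisfies $\mu^{\rm osc}\preceq\mu$ for a finitely supported $\mu$. Then there are systems whose spectra converge to $\mu$ and whose matrices $M$ have eigenvalues converging to these pairs.*

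*Proof.* (a) We use the phase majorization of Horn and Steinberg [15], and include its proof. Fix $\theta$, and order the numbers $t_j=(\xi_j-\theta)/\gamma_j$ decreasingly. Let $y_1\ge y_2\ge\cdots$ be the eigenvalues of $Y=D^{-1/2}(H-\theta)D^{-1/2}$.

Take an $M$-invariant subspace $U\subset\mathbb C^d$ carrying the first $m$ eigenvalues. Define $y_j^U$ in the same way from the compressions $D_U$ and $H_U$. The min–max principle gives $y_j^U\le y_j$. Computing $\det(M|_U+i\theta)$ in two ways, we find

$$\prod_{j\le m}\gamma_j(1-it_j)=\det D_U\prod_{j\le m}(1-iy_j^U).$$

So $\sum_{j\le m}\arctan t_j$ and $\sum_{j\le m}\arctan y_j^U$ agree modulo $2\pi$. With $U$ fixed, both are continuous in $\theta$ and tend to $-m\pi/2$ as $\theta\to\infty$. They are therefore equal.

Thus $(\arctan t_j)$ is weakly majorized by $(\arctan y_j)$. Applying the convex nondecreasing function $(\tan)_+$ gives

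$$\sum_j(t_j)_+\le\operatorname{tr}Y_+\le\operatorname{tr}[D^{-1}(H-\theta)_+].$$

The left side is $T_{\mu^{\rm osc}}(\theta)/2$, so Eq. (3) proves (a).

(b) Take one planar rotator for each pair, with $D=\gamma_j$ and with $H$ having eigenvalues $\pm\xi_j$. Their direct sum has dissipation spectrum $\mu^{\rm osc}$. Now apply Lemma 2. ∎

## V. Examples

### A. Example 1: all dissipation at one frequency

Let $\mu=\sigma\delta_{\omega_*}$. Then $\rho\preceq\mu$ holds exactly when $\rho$ vanishes above $\omega_*$ and $\int\rho\,d\omega/\omega\le\sigma/\omega_*$. Necessity follows from $\theta=\omega_*$ and $\theta\to0$. Sufficiency follows from $(\omega-\theta)_+\le(\omega/\omega_*)(\omega_*-\theta)_+$ for $\omega\le\omega_*$.

Thus one unit of dissipation at $\omega_*$ converts into $\omega/\omega_*$ units at any lower frequency $\omega$. The Cauchy–Schwarz inequality gives

$$C^2=\frac{\sigma}{2\pi\omega_*}\int_0^{\omega_*}\Phi(P(\omega))\,\frac{d\omega}{\omega}.$$

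The prefactor is proportional to the entropy produced per cycle. Signal power above $\omega_*$ contributes nothing.

### B. Example 2: the best spectrum for a given signal

Suppose that only $\sigma$ is prescribed and that $\Phi\circ P\not\equiv0$. Since $\rho\preceq\mu$ implies $\int\rho\le\sigma$,

$$C(\mu)^2\le\frac\sigma{2\pi}\int_0^\infty\Phi(P(\omega))\,\frac{d\omega}{\omega^2}.$$

Equality holds for $d\mu\propto\Phi(P(\omega))\,\omega^{-2}d\omega$.

For illustration, let $P$ approach a flat spectrum on the theta band, 4–7 Hz. At equal total dissipation, the two examples give the following capacities.

| Location of the dissipation | Capacity relative to the optimum |
|---|---|
| All at 2 Hz | 0 |
| All at 7 Hz | 0.86 |
| All at 40 Hz | 0.36 |

## VI. Discussion

We have shown that, for linear systems with one band-limited Gaussian input, the mode decomposition fixes the information capacity at large dissipation and is in turn fixed by these capacities.

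### A. Significance of the virtual frequencies

If $M$ is normal, then $\operatorname{tr}Z\le(\max P)\,b^\top D^{-1}b\le\max P$, in line with Ref. [9]. Information of order $\sqrt\sigma$ therefore requires nonnormal systems, whose virtual frequencies generally differ from their eigenfrequencies. The virtual frequencies nevertheless set the capacity.

Dissipation can also be resolved in Fourier frequency, as in the Harada–Sasa equality [16]. Theorems 1 and 2 give an operational reason to use the virtual modes when the question is how much information a system can hold.

### B. Dissipation caused by the signal

We measured $\mu$ on the spontaneous dynamics. If $\max P<1$, one can instead regard the signal as an independent Gaussian component of the white noise already present in Eq. (1). Then $\mu$ is the spectrum of the system with the signal included. The conditional covariance is $1-Z$, so the mutual information corresponds to $\varphi(y)=-\frac12\ln(1-y)$ on $[0,\max P]$. Theorem 1 covers this case too.

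### C. Scope

Theorem 1 is a leading-order statement, and we have not computed $K$. Attaining a positive capacity requires at least of order $\sqrt\sigma$ variables. A particular system may hold far less information than its spectrum allows. Nonlinear dynamics and vector-valued signals are not treated.

For these reasons, we draw no quantitative conclusion about the recordings of Ref. [6]. Within the linear model, however, the shift observed there has a precise consequence. If all dissipation lies in the delta band, the information held about a theta-band signal is $o(\sqrt\sigma)$. The same total dissipation placed in the theta band can support information of order $\sqrt\sigma$.

## Appendix A: Proof of Lemma 1

Statement 1 implies statement 2 because $(\omega-\theta)_+/\omega^2$ is bounded and continuous. Statement 2 implies statement 3 by Scheffé's lemma. Under statement 3, the measures $\omega^2T_{\mu_n}''$ converge as distributions and their masses converge, which gives statement 1.

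For continuity, let $\mu_n\to\mu$, with all masses at most $S$. By monotonicity, $T_{\mu_n}\to T_\mu$ uniformly on every half-line $[\theta_0,\infty)$ with $\theta_0>0$.

Let $\rho\preceq\mu_n$ be supported in $[\alpha,\alpha']$. Then $T_\rho$ is Lipschitz with constant $S/\alpha^2$, while $T_\mu$ is nonincreasing. Given $\zeta>0$, a small choice of $\theta_0$ shows that $T_\rho\le T_\mu+\zeta^2$ everywhere, for all large $n$ and all such $\rho$.

If $\int\rho\,\omega^{-2}d\omega\le\zeta$, set $\rho'=0$. Otherwise choose $\theta_*$ with $\int_{\theta_*}^\infty\rho\,\omega^{-2}d\omega=\zeta$, and set $\rho'=\rho\,\mathbf 1_{\omega<\theta_*-\zeta}$. Then $T_{\rho'}\le T_\rho-\zeta^2$ below $\theta_*-\zeta$, and $T_{\rho'}=0$ from there on.

In both cases $\rho'\preceq\mu$. By the Cauchy–Schwarz inequality, replacing $\rho$ by $\rho'$ lowers the integral in Eq. (4) by $O(\sqrt\zeta)$. Thus $C(\mu_n)\le C(\mu)+O(\sqrt\zeta)$. The same argument applies with $\mu_n$ and $\mu$ exchanged. ∎

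## Appendix B: Derivation of Eq. (12)

We use the time–bandwidth dimension count of Landau and Pollak [17] in an elementary form. Its use in Step 4 is in the spirit of Putnam's inequality for positive commutators [18].

For $\psi\in L^2(I_a)$, let $\hat\psi(s)=(2\pi)^{-1/2}\int e^{-i\omega s}\psi(\omega)\,d\omega$. The map $\mathcal Vf=\sqrt2\int_0^\infty e^{-Ms}bf(s)\,ds$ is a contraction by Eq. (2), and $V_{I_a}\psi=\mathcal V\hat\psi$. Shifting the time variable gives

$$\big(V_{I_a}-e^{-Mt}V_{I_a}e^{-i\Omega t}\big)\psi=\mathcal V(\mathbf 1_{[0,t]}\hat\psi). \tag{19}$$

Since $|I_a|<\delta$, there is a smooth function $\chi$ that equals one on $I_a$ and is supported in an interval of length $\delta$. Expand $\psi$ in the Fourier basis of that interval and multiply by $\chi$. This gives

$$\hat\psi(s)=\sum_{m\in\mathbb Z}c_m(\psi)\,\kappa(s-2\pi m/\delta),$$

where $\kappa$ is a fixed Schwartz function and each functional $c_m$ has norm at most one.

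The terms with $2\pi m/\delta\in[0,t]$ contribute to Eq. (19) an operator of rank at most $\delta t/2\pi+1$. The other terms contribute an operator of trace norm at most

$$\sum_{2\pi m/\delta\notin[0,t]}\|\kappa(\cdot-2\pi m/\delta)\|_{L^2[0,t]}\le K,$$

uniformly in $t$.

Now consider $\sum_iF(\min(s_i^2,1))$, summed over the singular values $s_i$ of an operator. By Weyl's inequality, a perturbation of rank $m$ changes this sum by at most $mF(1)$. By Mirsky's inequality, a perturbation of trace norm $K$ changes it by at most $2K\operatorname{Lip}F$. Applying both facts to Eq. (19) proves Eq. (12). ∎
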